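# When a group that cannot communicate wants its enemy to lie

Claude

*Autonomous unpublished manuscript*

**Abstract.** A silent team can learn its own situation from an opponent's reaction. Falco showed that, for a scalar Gaussian fact, a committed team does best by keeping the opponent honest, and recovers exactly what the opponent would have spent on hiding. We ask whether the team still wants the truth when the opponent knows several numbers. We assume Gaussian information, additive squared-error losses and a quadratic cost of lying. Suppose members have no private signals, and positive definite matrices $G$ and $K$ price their errors and the opponent's lies. Then honesty is optimal exactly when $G+K\succeq|G-K|$. Otherwise the hiding cost cannot be fully recovered, and the team strictly prefers to be lied to. For such teams, semidefinite programs give the best honest loss and the limiting loss over many linked copies of the game. With or without private signals, occasionally ignoring the opponent keeps the loss at or below the geometric mean of the concealment bound and the loss with no opponent to read. An opponent with a small private bias shows that this square root cannot be improved, that honesty can be worthless, and that nonlinear rules can beat linear ones.

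**Significance.** Hunters who cannot talk can read their situation from the animal they chase. In a Gaussian model where the animal knows one number, their best plan keeps it honest. We show that this can fail once the animal knows two numbers, even if the second is only a slight preference of its own. The hunters then do better with a plan under which it lies.

---

"All warfare is based on deception," says Sun Tzu (1). Falco (2) recently described an exception. An opponent, the *witness*, sees a fact about a silent team and makes a public move, the *tell*. It gains from the team's mistakes, but a misleading move interferes with its own task. In Falco's Gaussian model the team's best commitment removes all deception. The team's loss then equals the *concealment bound*: what it would lose to a witness committed to optimal hiding, minus that witness's cost of hiding.

The fact in that model is a single number. Picture instead a chase across a field, where the hunters care most about errors along one direction and the animal finds a feint most expensive along another. On a line, the hunters need only limit their trust to the smaller of two stakes. In the field each stake is a matrix, and the natural minimum of two positive matrices can have a negative eigenvalue.

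We show that this eigenvalue matters. For members without private signals it decides whether the concealment bound is attained. Whenever the bound is missed and every lie is costly, the team gains by inducing lies. We then measure how much honesty costs and how much a lying witness can still give the team.

### The witness game in several dimensions

Write $|z|_M^2=z^\top Mz$. A symmetric matrix has positive and negative parts, $M=M_+-M_-$, and $|M|=M_++M_-$. A dagger denotes the pseudoinverse.

**Definition 1 (Vector Gaussian team).** The witness observes $\varphi\sim\mathcal N(0,I_m)$ and chooses a tell $w\in\mathbb R^m$. Member $i$ observes $w$ and $o_i=B_i\varphi+\varepsilon_i$. The noises are standard normal vectors, independent of $\varphi$ and of the witness's randomization. Each member chooses a real vector $a_i$ by a Borel rule and may randomize privately. The team loses $\sum_i|a_i-C_i\varphi|^2$. If $L(w,\varphi)$ is its expected loss given $(w,\varphi)$, the witness earns
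$$L(w,\varphi)-|w-\varphi|_K^2,\qquad K\succeq0 .$$
A direction $z$ is *unseen* if $B_iz=0$ for all $i$. The team is *uninformed* if all $B_i=0$.

The stake ratio of ref. 2 is absorbed in $K$. Any nondegenerate Gaussian prior reduces to this one by a change of coordinates. Uninformed teams include the pure relay case, where observations jointly determine $\varphi$ but each alone is independent of it: because losses add, such an observation acts as a private coin.

**Definition 2 (Four losses).** An *outcome* is a policy profile together with a witness strategy that almost surely best-responds to it.

- The *committed loss* $\ell$ is the infimum of the team's loss over outcomes.
- The *honest loss* $H$ is the infimum over outcomes with $w=\varphi$ almost surely.
- The *no-tell loss* $R$ is the least loss when members ignore $w$.
- The *concealment bound* $F$ is the witness's best expected payoff when it commits first and the team best-responds.

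As in ref. 2, ties favor the team. Let $S(\varphi)=\sup_w[L(w,\varphi)-|w-\varphi|_K^2]\ge0$ be the witness's *surplus*, and let $\delta=w-\varphi$ be its lie. In every outcome,
$$\text{team loss}=\mathbb ES+\mathbb E|\delta|_K^2. \tag{1}$$
Hence $F\le\ell\le H\le R$. Falco's scalar theorem says that $F=\ell=H$.

To compute $F$, put $G(A)=\sum_i(C_i-A_iB_i)^\top(C_i-A_iB_i)$. Fix the matrices $A=(A_i)$ that minimize the strictly convex function
$$\sum_i\operatorname{tr}A_iA_i^\top+\operatorname{tr}\,(G(A)-K)_+ , \tag{2}$$
and define
$$\sigma^2=\sum_i\operatorname{tr}A_iA_i^\top,\qquad G=G(A),\qquad D=G-K,\qquad S^*(\varphi)=\sigma^2+|\varphi|_{D_+}^2 .$$
For an uninformed team, $\sigma=0$ and $G=\sum_iC_i^\top C_i$.

The team *acts on* $\mu\in\mathbb R^m$ when $a_i=A_io_i+(C_i-A_iB_i)\mu$. It *adds noise* $v$ when one member adds independent centered noise of total variance $v$. Its loss given $\varphi$ is then $\sigma^2+|\mu-\varphi|_G^2+v$.

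**Lemma 1 (Concealment).** We have $F=\sigma^2+\operatorname{tr}D_+$. Moreover:

(a) The *guarded rule*, which acts on $\mu(w)=(K+D_+)^\dagger Kw$, has surplus at most $S^*$.

(b) If a sequence of policies has $\mathbb ES_n\to F$, then $S_n\to S^*$ in $L^1$.

*Proof.* As a function of $\varphi$, the quadratic $|\varphi|_{D_+}^2+|w-\varphi|_K^2$ is nonnegative and is minimized at $\mu(w)$. Its quadratic part is $K+D_+\succeq G$. It therefore dominates $|\mu(w)-\varphi|_G^2$. This proves (a) and $F\le\mathbb ES^*$.

Expression (2) is the maximum over $0\preceq U\preceq I$ of $\sum_i\operatorname{tr}A_iA_i^\top+\operatorname{tr}[(G(A)-K)U]$. This function is linear in $U$, and convex and uniformly coercive in $A$, so it has a saddle point $(A,U)$. Write $\varphi=\bar\varphi+\xi$, with independent Gaussian parts of covariances $I-U$ and $U$, and let the witness report $\bar\varphi$.

Optimality of $A$ says that the Bayes response $a^*$ acts on $\bar\varphi$. Optimality of $U$ gives $D_+\bar\varphi=0$ and $D_-\xi=0$. The witness's conditional payoff is thus $\sigma^2+\xi^\top D\xi=S^*(\varphi)$, so $F=\mathbb ES^*$.

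Against the $n$th policy, the same report earns a conditional payoff $J_n\le S_n$ with $\mathbb EJ_n=F+\mathbb E|a^{(n)}-a^*|^2$. If $\mathbb ES_n\to F$, then $S_n-J_n\to0$ in $L^1$ and $a^{(n)}\to a^*$ in $L^2$. The latter gives $J_n\to S^*$ in $L^1$. ∎

### What existing theory already explains

The formula for $F$ is of a familiar kind in quadratic persuasion (3, 4) and distributionally robust estimation (5). Falco (2) introduced the game and the scalar rule combining limited trust with private noise, which Eq. 3 extends. He also reports a finite game with a strict gap and lists general conditions for tightness as open.

Optimal contracts and tests can induce costly falsification (6–8), and the observation that small lies have second-order cost comes from that literature. Linear commitments against agents with a private ability to manipulate are studied in refs. 9 and 10. We also borrow convex surplus functions from Rochet (11) and the linking of decisions from Jackson and Sonnenschein (12).

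The matrix program in Theorem 3 is due to Matsumoto (13, 14); see also ref. 15. For matrices of trace one, he showed that it equals the trace distance exactly when $G+K\succeq|G-K|$. What is new is that these objects solve a game over all nonlinear and randomized policies, together with the analysis of what happens when the inequality fails.

**Table 1. What each result assumes.**

| Result | Private signals | Matrices |
|---|---|---|
| Test for recovering the hiding cost (Theorem 1) | Allowed; the test is exact without them | Any |
| Preference for lies (Theorem 2) | Allowed | $K\succ0$ |
| Exact honest loss (Theorem 3) | None | $G,K\succ0$ |
| Geometric-mean law (Theorem 4) | Allowed | Any |
| Sharpness of that law (Theorem 5) | None | One planar family |
| Exact loss over many copies (Theorem 6) | None | $G,K\succ0$ |

## Results

### Recovering the hiding cost

The matrix counterpart of the smaller stake is
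$$X=\tfrac12\,(G+K-|G-K|)=G-D_+=K-D_- .$$

**Theorem 1 (Recovery test).**

(a) If $X\succeq0$, then $F=\ell=H$.

(b) If $z^\top Xz<0$ for some unseen direction $z$, then $F<\ell$.

In particular, an uninformed team has $\ell=F$ if and only if $G+K\succeq|G-K|$.

*Proof.* (a) Take any $Y$ with $0\preceq Y\preceq G$. Let the team act on $G^\dagger Yw$ and add noise $w^\top(Y-YG^\dagger Y)w\ge0$. Expanding gives
$$L(w,\varphi)=\sigma^2+|\varphi|_{G-Y}^2+|w-\varphi|_Y^2. \tag{3}$$
If also $Y\preceq K$, honesty is a best response. The choice $Y=X$ gives loss $F$.

(b) Suppose a sequence of outcomes has losses tending to $F$. By Eq. 1 and Lemma 1, $S_n\to S^*$ in $L^1$ and $\mathbb E|\delta_n|_K^2\to0$. Along a subsequence, almost every $\varphi$ has two properties: $S_n(\varphi+tz)\to S^*(\varphi+tz)$ for all rational $t$, and there are best responses $w_n$ with $|w_n-\varphi|_K\to0$. Fix such a $\varphi$.

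Because $z$ is unseen, moving along it leaves the law of the actions unchanged. Hence, for some numbers $b_n$,
$$L_n(w_n,\varphi+tz)=L_n(w_n,\varphi)+2tb_n+t^2|z|_G^2 .$$
This polynomial is nonnegative, and $L_n(w_n,\varphi)\to S^*(\varphi)$. So $(b_n)$ has a limit point $b$ with $b^2\le S^*(\varphi)|z|_G^2$.

Type $\varphi+tz$ may report $w_n$. In the limit, for all rational $t$,
$$S^*(\varphi+tz)\ge S^*(\varphi)+2tb+t^2z^\top Dz .$$
This forces $b=z^\top D_+\varphi$. Therefore $(z^\top D_+\varphi)^2\le S^*(\varphi)|z|_G^2$ almost everywhere, and everywhere by continuity. Taking $\varphi=tz$ with $t\to\infty$ gives $|z|_{D_+}^2\le|z|_G^2$, that is, $z^\top Xz\ge0$. ∎

Part (a) applies whenever $G$ and $K$ commute. It thus covers every scalar team, including those whose members have unequal precisions.

### The preference for lies

**Theorem 2 (Honesty is optimal only at the bound).** Let $K\succ0$. For every $\epsilon\in[0,1]$,
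$$\ell\le(1-\epsilon)H+\epsilon F+\epsilon^2\operatorname{tr}(D_+K^{-1}D_+).$$
Consequently $F<H$ implies $\ell<H$.

*Proof.* Take an honest outcome with finite loss and loss function $L_0$. Put $\delta(y)=\epsilon K^{-1}D_+y$. The eigenvalues of $K^{-1}D_+$ are nonnegative, so every tell is $w=y+\delta(y)$ for a unique $y$.

On seeing $w$, each member acts on $y$ with probability $\epsilon$, and otherwise responds as the old policy would to $y$. The team adds noise $\epsilon|y|_{D_+}^2+|\delta(y)|_K^2$. Expanding shows that type $\varphi$ earns
$$(1-\epsilon)\big[L_0(y,\varphi)-|y-\varphi|_K^2\big]+\epsilon\big[S^*(\varphi)-|y-\varphi|_{D_-}^2\big].$$
For almost every $\varphi$, both brackets are maximized at $y=\varphi$. The lie $\delta(\varphi)$ is therefore a best response. Apply Eq. 1 and take the infimum over honest outcomes. Small $\epsilon$ gives the last claim. ∎

**Corollary 1 (Dichotomy).** For an uninformed team with $K\succ0$, either $G+K\succeq|G-K|$ and $F=\ell=H$, or the inequality fails and $F<\ell<H$.

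The lie in this construction deceives no one, since the team can invert it. It helps because a witness that is already lying faces a positive marginal cost of lying further. That cost provides discipline which the team would otherwise buy with its own errors.

### The price of truth

For an uninformed team with finite loss, $L(w,\cdot)$ is a nonnegative quadratic with quadratic part $G$. It can be written as $|\mu(w)-\varphi|_G^2+v(w)$ with $v\ge0$. Thus
$$V(\varphi)=S(\varphi)-\varphi^\top D\varphi$$
is a supremum of affine functions. It is convex and finite almost everywhere, hence finite everywhere. Put $e=\varphi-\mu(w)$. At a best response, wherever $S$ is differentiable,
$$\tfrac12\nabla S=Ge+K\delta,\qquad |e|_G^2\le L=S+|\delta|_K^2. \tag{4}$$

**Theorem 3 (Price of truth).** For an uninformed team with $G,K\succ0$,
$$H=\operatorname{tr}G-\max\{\operatorname{tr}Y:\ 0\preceq Y\preceq G,\ Y\preceq K\}.$$

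When $G$ and $K$ have trace one, $F$ is their trace distance and $H$ is their *maximal* trace distance. These are the smallest and largest quantum extensions of total variation (13, 15).

*Proof.* Let $Y$ be a maximizer, and put $\Lambda=G-Y$ and $M=K-Y$. Eq. 3 gives $H\le\operatorname{tr}\Lambda$.

Conversely, take an honest outcome with finite loss. Eq. 4 gives $|\nabla S/2|_{G^{-1}}^2\le S$ almost everywhere. Since $S$ is locally Lipschitz, $\sqrt S$ is 1-Lipschitz in the norm $|\cdot|_G$. The function
$$W=S-|\varphi|_\Lambda^2=V-|\varphi|_M^2$$
is convex along $\ker M$ and nonnegative on $\ker\Lambda$. We must show that $\mathbb EW\ge0$. We will move the prior into $\ker\Lambda$ by steps that would preserve a negative expectation.

The program is strictly feasible. Hence there are multipliers $T_Y,T_\Lambda,T_M\succeq0$ with
$$I+T_Y=T_\Lambda+T_M,\qquad T_YY=T_\Lambda\Lambda=T_MM=0 .$$
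Let $\Pi$ be the orthogonal projection onto the range of $M$. Choose an orthonormal basis $(u_j)$ of that range with $\Pi T_Yu_j=\lambda_ju_j$, where $\lambda_j\ge0$. Since $T_Mu_j=0$,
$$u_j=p_j+q_j,\qquad p_j=T_\Lambda u_j\in\ker\Lambda,\qquad q_j=-T_Yu_j\in\ker Y .$$
If $\lambda_j=0$, then $q_j=0$. If $\lambda_j>0$, put $t_j=1+1/\lambda_j$. Because $\Pi q_j=-\lambda_ju_j$ and $\Pi p_j=(1+\lambda_j)u_j$, we have $p_j+t_jq_j\in\ker M$.

For an index set $J$ and $t\ge1$, let $\varphi_{J,t}=\sum_{j\in J}\zeta_j(p_j+tq_j)$, with independent standard normal $\zeta_j$. Call $(J,t)$ *bad* if $\mathbb EW(\varphi_{J,t})<0$. Two steps preserve badness.

*Increasing $t$.* Put $\rho^2=\sum_{j\in J}|q_j|_G^2$. Then $\mathbb E|\varphi_{J,t}|_\Lambda^2=t^2\rho^2$, so badness means $(\mathbb ES(\varphi_{J,t}))^{1/2}<t\rho$. By the Lipschitz bound and Minkowski's inequality, the left side grows at rate at most $\rho$.

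*Deleting $j$ when $t=t_j$.* The deleted term is centered, independent of the others, and lies in $\ker M$. By Jensen's inequality, deleting it cannot raise $\mathbb EW$.

Suppose $\mathbb EW(\varphi)<0$. Jensen's inequality gives $\mathbb EW(\Pi\varphi)<0$, so the full index set is bad at $t=1$. Increase $t$, deleting each $j$ with $\lambda_j>0$ on reaching $t_j$. The final vector lies in $\ker\Lambda$, where $W\ge0$. This is a contradiction. ∎

**Example 1.** Two uninformed hunters must estimate $\varphi_1$ and $2\varphi_1+\varphi_2$, with
$$G=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad K=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad X=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
Here $F=4$, $R=6$, and $X$ is indefinite. By symmetry we may take $Y$ with both diagonal entries $a$ and off-diagonal entry $b$. The constraints are $|b|\le a\le1$ and $(5-a)(1-a)\ge(2-b)^2$. The optimum is $a=b=\frac12$, so $H=5$. With Theorems 1 and 4,
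$$4<\ell\le\sqrt{24}<5 .$$

### The geometric-mean law

Even when the concealment bound is missed, it controls the committed loss.

**Theorem 4 (Geometric-mean law).** Every vector Gaussian team satisfies
$$F\le\ell\le\sqrt{FR}.$$
If $F>0$, the following policy achieves the upper bound against every best response. Each member uses its best no-tell rule with probability $\eta=\frac12\sqrt{F/R}$, and otherwise uses the guarded rule.

*Proof.* If $F=0$, then $X=G$ and Theorem 1 applies. Otherwise let $L^*$ be the loss function of the guarded rule. The witness maximizes $(1-\eta)L^*(w,\varphi)-|w-\varphi|_K^2$. This quadratic in $w$ is bounded above, so it has a maximizer $\varphi+\delta$.

Fix $\varphi$, and let $\mathbb E$ average over signal noise. Under the guarded rule, let $f$ be the stacked errors $a_i-C_i\varphi$ at this report, and let $f+h$ be the errors at the doubled lie $\varphi+2\delta$. Errors are affine in the report, so the first-order condition along $\delta$ is $(1-\eta)\mathbb E[f\cdot h]=|\delta|_K^2$. Lemma 1(a), applied to the doubled lie, gives
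$$\begin{aligned}S^*(\varphi)&\ge\mathbb E|f+h|^2-4(1-\eta)\,\mathbb E[f\cdot h]\\&=\mathbb E|h-(1-2\eta)f|^2+4\eta(1-\eta)\,\mathbb E|f|^2 .\end{aligned}$$
Thus $(1-\eta)L^*\le S^*/(4\eta)$ at every best response. Averaging over $\varphi$, the team loses at most $F/(4\eta)+\eta R=\sqrt{FR}$. ∎

### A witness with a whim

Return to Falco's scalar team without coordination costs, and give the witness a private preference. Let $\varphi=(x,y)$. Each member sees $\sqrt\gamma\,x+\varepsilon_i$ and estimates $x$. The witness's action $u=w_1+\alpha w_2$ costs it $\theta(u-x-\alpha y)^2$. The *whim* $y$ is of no interest to the team, and $\alpha=0$ gives back the scalar payoffs. The policies used for upper bounds in this subsection read only $u$ from the tell.

**Corollary 2 (Any whim makes honesty worthless).** For every team size, every $\gamma\ge0$ and all $\theta,\alpha>0$,
$$F<\ell<H=R .$$

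*Proof.* In an honest outcome, fix $x$ such that honesty is optimal for almost every $y$. Two such types can copy each other, so $|S(x,y)-S(x,y')|\le\theta\alpha^2(y-y')^2$. Subdividing shows that $S(x,\cdot)$ is constant on this dense set. Let $y$ approach the value at which the report $w=0$ is free. The constant is then seen to be at least the team's loss at $x$ after that report. Averaging over $x$ gives $H\ge R$.

The no-tell Bayes coefficients $A^0$ have $G(A^0)=\operatorname{diag}(g_0,0)$ with $g_0>0$, and $R=\sum_i(A_i^0)^2+g_0$. Since $K_{11}>0$, we have $\operatorname{tr}(G(A^0)-K)_+<g_0$. So $F<R$, and Theorem 4 gives $\ell<R$.

Finally, $G=\operatorname{diag}(g,0)$ with $g>0$. Indeed, if $g=0$, shrinking $A$ would lower the first term of (2) at first order and raise the second only at second order. Hence $\det D=-g\theta\alpha^2<0$, and $\ker D_+$ is spanned by an eigenvector of $D$. The unseen direction $z=(0,1)$ is not an eigenvector, because $D_{12}\ne0$. Thus $z^\top Xz=-|z|_{D_+}^2<0$, and Theorem 1 gives $F<\ell$. ∎

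For one uninformed member near the full-information threshold $\theta=1$, we can find the exact leading order of $\ell$. For standard normal $x$, define
$$r(x)=\int_0^\infty t\,e^{-|x|t-t^2/2}\,dt,\qquad c=\mathbb E\,r(x)^{2/3}\approx0.613 .$$
Call a rule *linear* if its mean action is affine in the tell and its variance is a polynomial of degree at most two. This class includes the rules of Eq. 3 and Theorem 4.

**Theorem 5 (Two-thirds law).** Take one member, $\gamma=0$ and $\theta=1+b\alpha^{2/3}$, with $0<b\le1$ fixed. Then $H=R=1$ and, as $\alpha\to0$,
$$F\sim\alpha^{4/3}/b,\qquad \ell\sim(3c-b)\,\alpha^{2/3}.$$
Linear rules lose at least $(3\cdot2^{-2/3}-b-o(1))\,\alpha^{2/3}$, and $c<2^{-2/3}$.

The proof is in *Materials and Methods*. Both $H/\ell$ and $\ell/F$ are therefore unbounded already in two dimensions. With $b=c$, the ratio $\ell/\sqrt{FR}$ tends to $2c^{3/2}\approx0.96$ while $F/R\to0$. So Theorem 4 has the right exponent, and its constant is nearly optimal in this regime. As in Witsenhausen's example (16), Gaussian information and quadratic payoffs do not make linear rules optimal.

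### Many fronts

Suppose the team meets the witness in $n$ independent copies of the game at once. The witness sees all $n$ facts, and each response may depend on all $n$ tells. Let $\ell_n$ be the total committed loss.

**Theorem 6 (Many fronts).** For an uninformed team with $G,K\succ0$,
$$\lim_{n\to\infty}\frac{\ell_n}{n}=\min_{P,Q}\ \max\big\{\operatorname{tr}P^\top GP,\ \ F+\operatorname{tr}Q^\top KQ\big\}.$$
The minimum is over $m\times m$ matrices for which $\Lambda=GP+KQ$ is symmetric and $\Lambda\succeq G-K$.

Here $P$ describes the team's error and $Q$ the witness's lie. The proof is in *Materials and Methods*.

Linking need not restore the bound. In Example 1, a limit of $F=4$ would require $Q=0$ and $\operatorname{tr}\Lambda G^{-1}\Lambda\le4$. For $\Lambda=\left(\begin{smallmatrix}a&b\\b&d\end{smallmatrix}\right)$, this trace is $(a-2b)^2+b^2+(b-2d)^2+d^2$. Testing $\Lambda\succeq D$ on the vector $(3,-1)$ gives
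$$9(a-2b)+10b+2(b-2d)+5d\ge32 .$$
By the Cauchy–Schwarz inequality, the trace is at least $32^2/210>4$.

### Scope and open questions

All results assume Gaussian information, unrestricted real actions and additive squared losses. Coordination costs are not treated. The upper bounds in Theorems 1, 2, 3 and 6 select ties in the team's favor, while those in Theorems 4 and 5 do not. When members have private signals, Theorem 1 leaves open the case in which $X$ is indefinite but nonnegative on all unseen directions. For a single copy in which lies are needed, we have no closed form for $\ell$; Lemma 2 gives a variational formula for uninformed teams with $G,K\succ0$.

## Discussion

*For an engineer*, Theorem 1 is a check to run before designing a controller around an honest opponent. If $X\succeq0$, Eq. 3 gives an optimal design. Otherwise Theorem 4 offers a fallback that needs only private coins, and whose guarantee does not depend on the dimension.

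*For an economist*, truthful reporting by an adversary cannot be imposed without loss. In the scalar Gaussian game that restriction is free. An arbitrarily small private motive makes it cost the whole value of the tell, although a team that tolerates lies still benefits from watching its enemy.

## Materials and Methods

No proof relies on numerical computation. The decimal value of $c$ is a quadrature estimate.

### Proof of Theorem 5

Put $\tau=\alpha^{1/3}$. The matrix $D$ has trace $-b\tau^2-\theta\tau^6$ and determinant $-\theta\tau^6$. Its positive eigenvalue is therefore $F\sim\tau^4/b$. Corollary 2 gives $H=R=1$.

Let $\nu$ be the standard normal density, so that $r(x)\nu(x)=\int_0^\infty t\,\nu(|x|+t)\,dt$. For convex $f$, Taylor's formula at zero gives
$$\mathbb Ef(x)-f(0)=\int r\nu\,df' . \tag{5}$$
Taking $f=x^2$ shows that $\mathbb Er=\frac12$. Strict concavity then gives $c<2^{-2/3}$. Also $0<r\le1$. The ratio $|r'|/r$ is bounded, since it is the mean of $t$ under a density proportional to $te^{-|x|t-t^2/2}$, and this mean decreases in $|x|$.

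*Lower bound.* Take any outcome with finite loss, and let $d=u-x-\alpha y$. The convex function
$$V=S+b\tau^2x^2+2\theta\tau^3xy+\theta\tau^6y^2$$
has $V_y=2\theta\tau^3(x+\tau^3y+d)\in L^2$, by Eq. 4. Its Hessian is a positive semidefinite matrix of measures. Write $\langle\cdot,\cdot\rangle$ for integration against these measures with weight $\nu(x)\nu(y)$.

Put $q=r(x)^{1/3}$ and $h=xq^2-(q^2)'\in L^2$. Then $\mathbb E[hx]=\mathbb Eq^2=c$. Eq. 5, the bound $S(0,y)\ge0$ and Gaussian integration by parts give
$$\begin{aligned}
\langle q^3,V_{xx}\rangle&=\mathbb E[V(x,y)-V(0,y)]\le\mathbb ES+b\tau^2,\\
\langle q,V_{yy}\rangle&=\mathbb E[qyV_y]\le2\theta\tau^3\big(\mathbb E[qyd]+\tau^3\big),\\
\langle q^2,V_{xy}\rangle&=\mathbb E[hV_y]=2\theta\tau^3\big(c+\mathbb E[hd]\big).
\end{aligned}$$
Smooth cutoffs justify the integrations by parts, because $V_y\in L^2$ and $2q^2|V_{xy}|\le q^3V_{xx}+qV_{yy}$.

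Testing the Hessian on the vector $(q,-1/\tau)$, with weight $q$, gives
$$\langle q^3,V_{xx}\rangle-2\tau^{-1}\langle q^2,V_{xy}\rangle+\tau^{-2}\langle q,V_{yy}\rangle\ge0 .$$
Therefore the team's loss satisfies
$$\begin{aligned}\mathbb ES+\theta\,\mathbb Ed^2&\ge(4\theta c-b)\tau^2-2\theta\tau^4+\theta\,\mathbb E\big[d^2-2\tau(qy-2\tau h)d\big]\\&\ge(4\theta c-b)\tau^2-2\theta\tau^4-\theta\tau^2\big(c+4\tau^2\,\mathbb Eh^2\big).\end{aligned}$$
The last expression is $(3c-b)\tau^2+O(\tau^4)$ and does not depend on the policy.

Under a linear rule, $V$ is a quadratic polynomial. The first of the three displayed relations then holds with the constant $q=2^{-1/3}$, as do the other two with $c$ replaced by $2^{-2/3}$. The same calculation gives the bound for linear rules.

*Upper bound.* Let $s\ge0$ be bounded and continuous. Let $f''=2s$, with $f(0)=f'(0)=0$. Since $f\ge0$ and $f''\le2\|s\|_\infty$, we have $f'^2\le4\|s\|_\infty f$. For small $\tau$, the member can therefore answer $u$ with
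$$\text{mean}\quad u-\tfrac12\tau^2f'(u),\qquad\text{variance}\quad \tau^2f(u)-\tfrac14\tau^4f'(u)^2 .$$
Write $u=x+\tau\zeta$. By Taylor's theorem, for a value $\tilde s$ taken by $s$ between $x$ and $u$,
$$L=(u-x)^2+\tau^2\big[f(u)+f'(u)(x-u)\big]=\tau^2\big[\zeta^2+f(x)\big]-\tau^4\tilde s\zeta^2 .$$
Up to terms free of $\zeta$, the witness earns $\tau^4[2\theta y\zeta-(b+\tilde s)\zeta^2]$. Maximizers exist, satisfy $|\zeta|\le2\theta|y|/b$, and converge to $y/(b+s(x))$ as $\tau\to0$. Dominated convergence and Eq. 5 give
$$\limsup_{\tau\to0}\ \ell/\tau^2\le\mathbb E\big[2rs+(b+s)^{-2}\big].$$
Let $s$ run through truncations of $r^{-1/3}-b$, which is nonnegative because $b\le1$. The right side tends to $3c-b$. ∎

### Proof of Theorem 6

Call a finite function $S$ *admissible* if $S\ge0$ and $S-\varphi^\top D\varphi$ is convex. Where $S$ is differentiable, put
$$t_S=\min\Big\{\max\big(|e|_G^2,\ S+|\delta|_K^2\big):\ Ge+K\delta=\tfrac12\nabla S\Big\}.$$

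**Lemma 2 (Implementation).** For an uninformed team with $G,K\succ0$, the loss $\ell$ is the infimum of $\mathbb Et_S$ over admissible $S$.

*Proof.* Eq. 4 shows that $\ell$ is at least this infimum. For the converse, fix an admissible $S$. Call a response $(\mu,v)$ to the report $w$ *safe* if it pays every type $\varphi'$ at most $S(\varphi')$.

*Assigning reports.* At a point of differentiability $\varphi$, take the least $s\ge0$ for which
$$e=\tfrac12(G+sK)^{-1}\nabla S,\qquad\delta=se,\qquad v=S+|\delta|_K^2-|e|_G^2$$
satisfy $v\ge0$. If $\nabla S=0$, then $s=0$ works; otherwise $v>0$ for large $s$. Assign to the report $w=\varphi+\delta$ the response that acts on $\mu=\varphi-e$ and adds noise $v$.

The payoff of this report to type $\varphi'$, less $\varphi'^\top D\varphi'$, is the tangent plane at $\varphi$ to the convex function $V$. So the response is safe and pays type $\varphi$ exactly $S(\varphi)$. The team loses $S+|\delta|_K^2$.

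This loss equals $t_S$. That is clear when $s=0$. When $s>0$, we have $v=0$, so the two entries of the maximum agree. The pair $(e,\delta)$ also minimizes $|e|_G^2+|\delta|_K^2/s$ under the constraint, so no pair lowers both entries.

*Consistency.* Suppose a type $\varphi$ with $s>0$ is assigned $w$, and let $(\mu',v')$ be any safe response to $w$. Safety at $\varphi$ gives $|\mu'-\varphi|_G^2+v'\le|\mu-\varphi|_G^2$. The point $\varphi$ lies strictly between $\mu$ and $w$. The triangle inequality, with $\sqrt{v'}$ as an extra coordinate, gives
$$|\mu'-w|_G^2+v'\le|\mu-w|_G^2,$$
with equality only if $(\mu',v')=(\mu,0)$. The assigned response is thus the unique safe response that pays type $w$ the most. A type with $s=0$ reports $w=\varphi$, and its response also pays type $w$ the most. Distinct types sharing a report cannot both have $s=0$, so their responses agree.

*Remaining reports.* By Lusin's theorem, restrict the assignment to countably many compact sets, of total probability one, on each of which it is continuous. Answer every other report $w$ by acting on the minimizer of $S(\cdot)+|w-\cdot|_K^2$. This function is nonnegative and stays convex after subtracting $|\cdot|_G^2$, so the response is safe. The resulting Borel policy has an outcome with loss $\mathbb Et_S$. ∎

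*Lower bound in Theorem 6.* Take an outcome of the $n$-copy game with finite loss, and index the copies by $j$. By Eq. 4, $e$ and $\delta$ are square integrable. Put
$$P=\frac1n\sum_j\mathbb E[e_j\varphi_j^\top],\qquad Q=\frac1n\sum_j\mathbb E[\delta_j\varphi_j^\top].$$
Then
$$GP+KQ-D=\frac1{2n}\sum_j\mathbb E[\nabla_jV\,\varphi_j^\top].$$
By Gaussian integration by parts, each summand is a Gaussian average of a diagonal block of the Hessian of $V$. It is therefore symmetric and positive semidefinite, and $(P,Q)$ is feasible. Bessel's and Jensen's inequalities give
$$\sum_j\mathbb E|e_j|_G^2\ge n\operatorname{tr}P^\top GP,\qquad\sum_j\mathbb E|\delta_j|_K^2\ge n\operatorname{tr}Q^\top KQ .$$
Since $\mathbb ES\ge nF$, Eq. 4 gives the lower bound for every $n$.

*Upper bound in Theorem 6.* Fix a feasible $(P,Q)$ and $\epsilon>0$. The function
$$S=\max\Big\{\sum_j\varphi_j^\top\Lambda\varphi_j+n(F+\epsilon-\operatorname{tr}\Lambda),\ \ \sum_j|\varphi_j|_{D_+}^2\Big\}$$
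is admissible. By the law of large numbers, its two entries divided by $n$ converge in probability to $F+\epsilon$ and $F$. So the first is strictly larger with probability tending to one. On that event, $e_j=P\varphi_j$ and $\delta_j=Q\varphi_j$ satisfy the constraint defining $t_S$.

Almost everywhere, $t_S$ is at most a constant times $n+\sum_j|\varphi_j|^2$, so $t_S/n$ is uniformly integrable. Lemma 2 now gives
$$\limsup_{n\to\infty}\ \ell_n/n\le\max\{\operatorname{tr}P^\top GP,\ F+\epsilon+\operatorname{tr}Q^\top KQ\}.$$
Let $\epsilon\to0$. The minimum over $(P,Q)$ is attained because the objective is coercive and the feasible set is closed and nonempty. ∎
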